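# Information Source Finding among Consistent Liars: Polylogarithmic Budgets on Bounded-Degree Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information spreads over a bounded-degree network of $n$ nodes with independent unit-rate exponential delays, and a querier asks individuals who told them. Each individual has one answer and never changes it. That answer is truthful with a known probability $\epsilon$ and is a uniformly random neighbor otherwise. On a fully infected tree with small $\epsilon$, even asking everybody can leave the source uncertain by order $\log n$ hops. We prove that expanders have no such noise threshold. For every $\epsilon>0$ and every fixed observation time, a local adaptive search from a random infected node asks $(\log(8n)/(\epsilon\delta))^{O(1)}$ individuals. With probability $1-\delta$ it returns a node within $O(\log(2/(\epsilon\delta)))$ hops of the source. Once everyone is infected, order $\epsilon^{-2}\log n$ questions are necessary, and on some expanders non-adaptive querying needs $\Omega(n)$. The adaptivity gap therefore reaches $n/\mathrm{polylog}\,n$. When all infected nodes are asked, we also locate the source within bounded distance on every vertex-transitive graph and on graphs of uniformly subexponential growth.

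## I. Introduction

Finding the origin of a rumor or an epidemic is well understood on regular trees, where a snapshot of the infected set confines the source to a set of bounded size [1], [2], [3]. On a finite network the snapshot eventually says nothing, because everyone is infected. The remaining evidence is what people say about who told them.

Choi and Yi [4] asked how many such questions are needed when respondents may be untruthful, and how much is saved by choosing respondents adaptively. Their analysis, continued in [5], makes two assumptions. The network is a regular tree, and a respondent who is asked again lies independently, so that a majority vote recovers the truth. Networks with cycles are treated by a breadth-first-tree heuristic.

In this paper we remove both assumptions. The network may have any number of cycles, and a liar repeats the same lie. An answer may be only slightly better than a random guess, so following the answers loses the trail at once. Nor is there a known tree of correct answers, since the infection tree is random.

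Our contributions are as follows. All of them concern bounded degrees, unit-rate exponential delays, and lies that name a uniformly random neighbor.

- **Every positive truthfulness suffices.** If all infected nodes are asked, one Laplacian solve locates the source within a distance independent of $n$. This holds at every stage of the diffusion on expanders, vertex-transitive graphs, and graphs of uniformly subexponential growth (Theorems 1 and 2). It fails on finite trees (Proposition 1).
- **Polylogarithmic adaptive budget.** On every expander and at every fixed time, a local search reaches the same accuracy with $\mathrm{polylog}\,n$ questions (Theorem 6). This is our main result.
- **Adaptivity gap.** On fully infected expanders we determine the worst-case non-adaptive accuracy for each budget up to a constant factor. The worst-case adaptivity gap is $n/(\log n)^{\Theta(1)}$ (Theorems 3–7).

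For example, suppose everyone is infected and each respondent of degree three names the right neighbor with probability $q$. On a complete cubic tree, no method locates a source at a leaf within bounded distance if $q<2/3$. On a random cubic graph, which looks like that tree locally, any $q>1/3$ allows it with polylogarithmically many questions. A tree approximation thus predicts a threshold that the network does not have.

Two ideas drive the proofs. First, a Laplacian applied to the infection times equals, up to centered noise, one minus the number of people each node infected. Inverting the Laplacian averages the answers over many routes and recovers the times. Second, the recovered times have spurious local minima that could trap a search. We show that an adaptive querier is negatively correlated with the slow regions that create them.

We close with the relation to earlier work.

- Our answer model is the permanently noisy advice of Boczkowski, Feige, Korman and Rodeh [6]. They study trees, and their efficient searches need a small fault probability. Ours may be arbitrarily close to one.
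- Binary search in general graphs [7], [8] assumes known edge lengths, and its noisy version assumes independent errors.
- The adaptivity gap for infection-time queries is known on the path [9]. Snapshot guarantees exist for Erdős–Rényi graphs in a different diffusion model [10].
- The tree obstruction adapts the threshold of Arias-Castro, Candès, Helgason and Zeitouni [11].
- Estimating a potential from noisy edge differences, with errors governed by effective resistance, is classical [12], [13]. Resistance was linked to exponential passage times in [14]. Lemma 3 uses the spectral embedding method of Lyons and Oveis Gharan [15].

## II. Model Preliminaries

### A. Diffusion Model

Let $G=(V,E)$ be a finite connected simple graph with $n\ge2$ nodes and degrees $d_v\le\Delta$, where $\Delta\ge2$. Write $d(u,v)$ for hop distance and $B(v,k)$ for the ball of radius $k$, so that $|B(v,k)|\le\Delta^{k+1}$.

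Let $L$ be the Laplacian and $L^+$ its pseudoinverse. We call $G$ a **$(\Delta,\gamma)$-expander** if the second smallest eigenvalue of $L$ is at least $\gamma>0$. The matrix $P=\mathrm{Id}-L/(2\Delta)$ is symmetric, has eigenvalues in $[0,1]$, and defines a lazy random walk. The indicator vector of $v$ is $\mathbf 1_v$. Logarithms are natural.

The source $s$ is arbitrary and unknown. The edges have independent $\mathrm{Exp}(1)$ delays $w_{uv}$. The infection time $t_v$ is the least weight of a path from $s$ to $v$. The minimizing path is the *infection path* of $v$, and the node before $v$ on it is the *parent* $\pi_v$. Ties have probability zero and are broken by a fixed order on paths. This is the susceptible-infected (SI) model: each edge from an infected node to a healthy one transmits at rate one.

The snapshot is $I=\{v:t_v\le\tau\}$. Unless stated otherwise, $\tau$ is any stopping time of the diffusion, such as a fixed time, the time of the $N$-th infection, or $\infty$.

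### B. Querying Model and Algorithm Classes

**Consistent liars.** Fix a known $\epsilon\in(0,1]$. Each $v\in I\setminus\{s\}$ has one permanent answer $A_v$. Independently across nodes, $v$ is truthful with probability $\epsilon$, and then $A_v=\pi_v$. Otherwise $A_v$ is a uniformly random neighbor.

The source never confesses. It names a neighbor by any rule independent of the delays and of the other respondents' randomness. In lower bounds we take this neighbor to be uniform. A query at a healthy node reveals only that it is healthy.

On a $d$-regular graph this covers the identity/direction question of [4], asked once, with truthfulness parameters $p>0$ and $q>1/d$. Replace each confession by a random neighbor and take $\epsilon=p(qd-1)/(d-1)$.

**Definition 1 (Class $\mathcal{NA}(K)$).** A non-adaptive scheme sees $G$ and $I$, selects at most $K$ nodes, possibly at random, and then hears their answers.

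**Definition 2 (Class $\mathcal{AD}(K)$).** An adaptive scheme selects its at most $K$ nodes one at a time. It is *local* if it starts from a uniformly random infected node, queries only neighbors of earlier queried nodes, and learns $G$ and $I$ only at the nodes it queries.

A scheme is **$(r,\delta)$-accurate** if its output $\hat v$ satisfies $\mathbb P[d(\hat v,s)\le r]\ge1-\delta$ for every source. Then $B(\hat v,r)$ is a confidence set with at most $\Delta^{r+1}$ nodes. Exact recovery is not possible in general, by Theorem 3.

Throughout, $\delta\in(0,1)$. The letter $C$ denotes constants that depend only on $\Delta$ and, for expanders, on $\gamma$. They may change from line to line.

## III. Main Results

### A. Querying Every Infected Node

Define the *charge*

$$b(y)=\mathbf 1\{y\in I\}-\frac1\epsilon\sum_{v\in I,\ v\sim y}\Big(\mathbf 1\{A_v=y\}-\frac{1-\epsilon}{d_v}\Big).$$

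The subtracted term is a debiased count of the nodes that $y$ infected. We have $\sum_y b(y)=0$ and $|b(y)|\le2\Delta/\epsilon$. For an integer $\rho\ge0$, define the *potential*

$$\Phi_\rho=P^\rho L^+b=\frac1{2\Delta}\sum_{k\ge\rho}P^kb.\tag{1}$$

> **Algorithm 1: POTENTIAL($\rho$).** Ask every infected node. Return an infected node that minimizes $\Phi_\rho$.

The error is controlled by the smoothed resistance

$$R_\rho(u,v)=\langle g,L^+g\rangle,\qquad g=P^\rho(\mathbf 1_u-\mathbf 1_v).$$

Here $R_0$ is the effective resistance, and $R_\rho\le R_0\le d(u,v)$. Put $\eta=1/(e^2\Delta)$ and $c_1=10^{-4}\eta^2$. For $v\ne s$, with $k=d(s,v)$ and $R=R_\rho(s,v)$, let

$$\mathcal E(v)=\min\Big\{\frac{\epsilon^2k^2}{R},\ k\max\{1,R^{-1/2}\}\Big\}.$$

Note that $\mathcal E(v)\ge\epsilon^2k$.

**Theorem 1.** *On any graph $G$, let $r\ge32(\rho+1)/\eta$. The probability that some infected $v$ with $d(s,v)>r$ has $\Phi_\rho(v)\le\Phi_\rho(s)+1$ is at most*

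$$3e^{-c_1r}+4\sum_{v:\,d(s,v)>r}e^{-c_1\mathcal E(v)}.\tag{2}$$

**Theorem 2.** *For every $\epsilon\in(0,1]$, the bound (2) is at most $\delta$, and hence POTENTIAL$(\rho)$ is $(r,\delta)$-accurate, in each of the following cases.*

*(a) $G$ is a $(\Delta,\gamma)$-expander, with suitable $\rho\le C\log(2/\epsilon)$ and $r\le C\log(2/(\epsilon\delta))$.*

*(b) $G$ is vertex-transitive, with suitable $\rho=\rho(\Delta)$ and $r\le C\epsilon^{-2}\log(2/(\epsilon\delta))$.*

*(c) $|B(v,k)|\le\psi(k)$ for all $v$ and $k$, where $\log\psi(k)=o(k)$, with $\rho=0$ and suitable $r=r(\epsilon,\delta,\Delta,\psi)$.*

None of these radii depends on $n$ or $\tau$. The next proposition shows that some geometric assumption is needed. It also shows that the radius in (b) has the optimal order when $\delta\le\epsilon\le1/8$.

**Proposition 1.** *Let $\tau=\infty$.*

*(a) Let $G$ be the ball of radius $h$ in the $d$-regular tree, $d\ge3$, and let $s$ be a uniform leaf. Suppose $\epsilon<1$ and*

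$$J:=\epsilon\log\Big(1+\frac{d\epsilon}{1-\epsilon}\Big)<\log(d-1).$$

*There is $c>0$ such that $\mathbb P[d(\hat v,s)\le ch]\to0$ as $h\to\infty$, uniformly over all schemes.*

*(b) Let $\epsilon\le1/2$ and let $r$ be an integer. On a cycle with $n\ge4r+2$, any $(r,\delta)$-accurate scheme has $2r+1\ge\log(1/(4\delta))/(18\epsilon^2)$.*

### B. NA-Querying: Necessary and Sufficient Budgets

**(1) Necessary budget.**

**Theorem 3.** *There is an absolute constant $\gamma_0>0$ with the following property. For every integer $r\ge0$, there are arbitrarily large $(5,\gamma_0)$-expanders on which, for $\tau=\infty$, every $(r,1/4)$-accurate scheme in $\mathcal{NA}(K)$ has*

$$K\ge\frac{n\,2^{-r}}{12\,\epsilon}.$$

**(2) Sufficient budget.**

**Theorem 4.** *On every $(\Delta,\gamma)$-expander and for every $1\le K\le n$, some scheme in $\mathcal{NA}(K)$ is $(r,\delta)$-accurate with*

$$r\le C\log\frac{2n}{\epsilon\delta K}.$$

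Fix $\delta\le1/4$ and suppose $n/(\epsilon K)$ exceeds a large constant. The best worst-case radius on expanders then has order $\log(n/(\epsilon K))$. Taking $K=n$ shows that the factor $\log(1/\epsilon)$ in Theorem 2(a) is necessary.

### C. AD-Querying: Necessary and Sufficient Budgets

**(1) Necessary budget.**

**Theorem 5.** *On any graph, for $\tau=\infty$, every $(r,\delta)$-accurate scheme in $\mathcal{AD}(K)$ has*

$$K\ge\frac{(1-\delta)\log(n/\Delta^{r+1})-\log2}{\Delta\epsilon^2}.$$

**(2) Sufficient budget.** By (1), the potential at a node can be estimated by adding up charges along random walks from that node. Denote this estimate by $\hat\Phi_\rho$. The search below uses a heavily smoothed potential to descend and a lightly smoothed one to choose its output. The parameters are fixed in Section IV-F.

> **Algorithm 2: DESCENT.** The input is a uniformly random infected node $x_0$.
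>
> 1. Set $X=\emptyset$ and $Y=\{x_0\}$.
> 2. Repeat $M$ times, stopping early if $X=Y$. Choose $x\in Y\setminus X$ with the smallest $\hat\Phi_\rho$ and add it to $X$. Query all of $B(x,3\ell)$ and add its infected nodes to $Y$.
> 3. Return the node of $Y$ with the smallest $\hat\Phi_{\rho_0}$.

**Theorem 6.** *Let $G$ be a $(\Delta,\gamma)$-expander and let $\tau\in[0,\infty]$ be deterministic. For every $\epsilon\in(0,1]$, DESCENT is local and $(r,\delta)$-accurate, with radius and budget*

$$r\le C\log\frac2{\epsilon\delta},\qquad K\le\Big(\frac{\log(8n)}{\epsilon\delta}\Big)^{C}.$$

The algorithm needs to know only $n,\Delta,\gamma,\epsilon$ and $\delta$ in advance. The exponent given by our proof is large, and we have not tried to reduce it.

### D. Adaptivity Gap: Lower and Upper Bounds

**Definition 3.** For $\tau=\infty$, let $K_{na}$ and $K_{ad}$ be the least budgets of $(r,\delta)$-accurate schemes in the two classes. The adaptivity gap is $\mathrm{AG}=K_{na}/K_{ad}$.

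**Theorem 7.** *Fix $\epsilon\in(0,1]$, $\delta\le1/4$ and an integer $r\ge C\log(2/(\epsilon\delta))$. There is $C'=C'(\epsilon,\delta,r)$ such that, on all sufficiently large graphs of Theorem 3,*

$$\frac{n}{(\log n)^{C'}}\le\mathrm{AG}\le\frac{C'n}{\log n}.$$

*The upper bound holds on every sufficiently large $(5,\gamma_0)$-expander.*

The lower bound follows from Theorems 3 and 6. The upper bound follows from Theorems 2(a) and 5.

## IV. Proofs

Write $T_v=\min\{t_v,\tau\}$, and let $\bar T$ be the average of $T$ over $V$.

### A. Proof of Theorem 1

The first lemma says that $T$ solves the Poisson equation $LT=b$ up to noise.

**Lemma 1.** *Let $f:V\to\mathbb R$ be deterministic, with $\langle f,Lf\rangle\le\sigma^2$ and $|f(u)-f(v)|\le\kappa$ on every edge. For $x>0$,*

$$\mathbb P\big[|\langle f,b-LT\rangle|\ge x\big]\le4\exp\Big(-\frac1{144}\min\Big\{\frac{\epsilon^2x^2}{\sigma^2},\frac x\kappa\Big\}\Big).$$

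*Proof.* Put $\theta(u,v)=f(v)-f(u)$ and $m_v=\max_{u\sim v}|\theta(u,v)|$. Then $\sum_vm_v^2\le2\sigma^2$. By the definition of $b$,

$$\langle f,b\rangle=\sum_{v\in I}Y_v,\qquad Y_v=\frac1\epsilon\Big(\theta(A_v,v)-\frac{1-\epsilon}{d_v}\sum_{u\sim v}\theta(u,v)\Big).$$

Given the delays, the variables $Y_v$ with $v\ne s$ are independent. Each has mean $\theta(\pi_v,v)$ and lies in an interval of length $2m_v/\epsilon$. Let $N=\sum_{v\in I\setminus\{s\}}\theta(\pi_v,v)$. Hoeffding's inequality gives

$$\mathbb P\Big[\Big|\sum_{v\in I\setminus\{s\}}Y_v-N\Big|\ge y\Big]\le2e^{-\epsilon^2y^2/(4\sigma^2)}.\tag{3}$$

We next compare $N$ with $\langle f,LT\rangle$. An ordered pair of neighbors $(u,v)$ transmits at rate one while $u$ is infected and $v$ is healthy. Before $\tau$, this state lasts for time $(T_v-T_u)_+$. The exponential martingale of the jump process, stopped at $\tau$, therefore gives $\mathbb EZ_\lambda\le1$ for every real $\lambda$, where

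$$Z_\lambda=\exp\Big(\lambda N-\sum_{(u,v)}\big(e^{\lambda\theta(u,v)}-1\big)(T_v-T_u)_+\Big).$$

Since $\theta$ is antisymmetric, the linear part of the sum has no positive parts left:

$$\sum_{(u,v)}\theta(u,v)(T_v-T_u)_+=\sum_{uv\in E}(f(v)-f(u))(T_v-T_u)=\langle f,LT\rangle.$$

Let $W=N-\langle f,LT\rangle$ and $|\lambda|\le1/(2\kappa)$. We use $e^z-1-z\le z^2$ for $|z|\le1$, together with $|T_u-T_v|\le w_{uv}$, to get

$$e^{\lambda W}\le Z_\lambda\exp\Big(\lambda^2\sum_{uv\in E}\theta(u,v)^2w_{uv}\Big).$$

By Cauchy–Schwarz and the independence of the delays,

$$\mathbb Ee^{\lambda W/2}\le\prod_{uv\in E}\big(1-\lambda^2\theta(u,v)^2\big)^{-1/2}\le e^{\lambda^2\sigma^2}.$$

Choosing $\lambda=\pm\min\{y/(4\sigma^2),1/(2\kappa)\}$ yields

$$\mathbb P[|W|\ge y]\le2\exp\Big(-\min\Big\{\frac{y^2}{16\sigma^2},\frac y{8\kappa}\Big\}\Big).\tag{4}$$

If $x<6\sigma/\epsilon$, the claimed bound exceeds one. Otherwise $|Y_s|\le2\sigma/\epsilon\le x/3$, and the claim follows from (3) and (4) with $y=x/3$. ∎

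Define the error $\xi_\rho=\Phi_\rho-(P^\rho T-\bar T)$. For every vector $g$,

$$\langle g,\xi_\rho\rangle=\langle L^+P^\rho g,\ b-LT\rangle.\tag{5}$$

To control the effect of smoothing, let $c_{uv}(x)$ be the probability that the first $\rho$ steps of the walk from $x$ cross the edge $uv$. Set $D_\rho(x)=\sum_{uv\in E}c_{uv}(x)w_{uv}$. The crossed edges contain a path from $x$ to the endpoint of the walk, so

$$\min_{y\in B(x,\rho)}T_y\ \le\ (P^\rho T)(x)\ \le\ T_x+D_\rho(x).\tag{6}$$

**Lemma 2.**

*(a) A fixed simple path with $k$ edges has weight at most $y$ with probability at most $(ey/k)^k$. For $r>0$, with probability at least $1-2e^{-r}$, every simple path from $s$ with $k\ge r$ edges weighs more than $\eta k$.*

*(b) For fixed $a_{uv}\in[0,1]$, we have $\mathbb P[\sum a_{uv}w_{uv}\ge y]\le\exp(\sum a_{uv}-y/2)$. In particular, $\mathbb P[D_\rho(x)\ge y]\le e^{\rho-y/2}$.*

*(c) For a fixed set $U$ and $\rho\ge1$, we have $\mathbb P[\sum_{x\in U}D_\rho(x)\ge y]\le\exp(|U|-y/(2\rho))$.*

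*Proof.* (a) The probability is at most $y^k/k!$. There are at most $\Delta^k$ simple paths with $k$ edges from $s$, and $(\Delta e\eta)^k=e^{-k}$. Sum over $k\ge r$.

(b) Apply Markov's inequality with $\mathbb Ee^{aw_{uv}/2}=(1-a/2)^{-1}\le e^a$. Note that $\sum_{uv}c_{uv}(x)\le\rho$.

(c) Since $P$ is doubly stochastic, $\sum_{x\in V}c_{uv}(x)\le\rho/\Delta$ for every edge. Apply (b) to $a_{uv}=\rho^{-1}\sum_{x\in U}c_{uv}(x)$. ∎

We now prove Theorem 1. Assume that the event in Lemma 2(a) holds with $r/2$ in place of $r$, and that $D_\rho(s)\le\eta r/8$. The probability that one of these fails is at most $2e^{-r/2}+e^{-\eta r/32}\le3e^{-c_1r}$.

Let $v$ be infected, with $k=d(s,v)>r$. Then $\tau\ge t_v>\eta k$. Every $y\in B(v,\rho)$ has $d(s,y)\ge k/2$, and hence $T_y\ge\eta k/2$. By (6),

$$(P^\rho T)(v)-(P^\rho T)(s)\ge3\eta k/8.$$

Since $\eta k/4>1$, the inequality $\Phi_\rho(v)\le\Phi_\rho(s)+1$ forces $|\xi_\rho(v)-\xi_\rho(s)|\ge\eta k/8$.

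Apply (5) and Lemma 1 to $f=L^+P^\rho(\mathbf 1_v-\mathbf 1_s)$. Its energy is $\langle f,Lf\rangle=R_\rho(s,v)$, so its edge differences are at most $R_\rho(s,v)^{1/2}$. They are also at most $1$. Indeed, $f$ is a convex combination of voltages of unit currents between pairs of nodes, and a unit current carries at most $1$ on any edge.

The deviation for $v$ therefore has probability at most $4e^{-c_1\mathcal E(v)}$. A union bound gives (2). ∎

### B. Proof of Theorem 2

Part (c) follows from $\mathcal E(v)\ge\epsilon^2d(s,v)$, because $\sum_k\psi(k)e^{-c_1\epsilon^2k}<\infty$.

For (a), the spectral gap gives $R_\rho\le(2/\gamma)e^{-\gamma\rho/\Delta}$. Put $A=(1+\log\Delta)/c_1$, and choose $\rho\le C\log(2/\epsilon)$ so that $R_\rho\le\epsilon^2/A^2$. Then $\mathcal E(v)\ge A\,d(s,v)$. At most $\Delta^k$ nodes lie at distance $k$ from $s$, so the sum in (2) is at most $\sum_{k>r}e^{-k}$. This proves (a).

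For (b), let $\nu(j)$ be the size of a ball of radius $j$.

**Lemma 3.** *Let $G$ be vertex-transitive and $d(s,v)=k$. Suppose $1\le j_0\le k$ and $\nu(j)\ge j^4$ for all integers $j\in[j_0,k]$. Then*

$$R_\rho(s,v)\le Cj_0^{-2}+\min\big\{Cj_0,\ 4j_0^2e^{-\rho/(2\Delta j_0^2)}\big\}.$$

*Proof.* Let $S$ be a real function of $L$. The quantity $\|S(\mathbf 1_x-\mathbf 1_y)\|^2$ is constant on each orbit of edges, and its sum over all edges is $\mathrm{tr}(S^2L)$. Each orbit covers every node, so it has at least $n/2$ edges. By the triangle inequality, all nodes $x,y$ satisfy

$$\|S(\mathbf 1_x-\mathbf 1_y)\|^2\le2\,d(x,y)^2\,\mathrm{tr}(S^2L)/n.\tag{7}$$

Let $\Pi_j$ project onto the eigenvalues of $L$ in $[0,1/(2j^2)]$. By transitivity its diagonal is a constant $F_j$. Taking $S=\Pi_j$ in (7) gives $\Pi_j(x,y)\ge F_j/2$ whenever $d(x,y)\le j$. Hence

$$F_j=\sum_y\Pi_j(x,y)^2\ge\nu(j)F_j^2/4,\qquad\text{so}\qquad F_j\le4/\nu(j).$$

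Expand $R_\rho(s,v)$ over the eigenvalues $\lambda>0$ of $L$. Two estimates hold.

- The range $\lambda\le1/(2k^2)$ contributes at most $2k^2F_k\le8/k^2$. This is (7) with $S=\Pi_k(L^+)^{1/2}$.
- For $j<j'\le2j$, the range $1/(2j'^2)<\lambda\le1/(2j^2)$ contributes at most $8j^2\cdot4F_j\le128j^2/\nu(j)$.

Summing over $j=j_0,2j_0,\ldots$ below $k$ shows that all $\lambda\le1/(2j_0^2)$ together contribute at most $Cj_0^{-2}$.

We bound the remaining eigenvalues in two ways. First, those above $1/2$ contribute at most $4$. Summing the second estimate over $j=1,2,4,\ldots$ below $j_0$, with $\nu(j)\ge j$, then gives a total of at most $Cj_0$. Second, each remaining eigenvalue satisfies

$$\lambda^{-1}\Big(1-\frac{\lambda}{2\Delta}\Big)^{2\rho}\le2j_0^2e^{-\rho/(2\Delta j_0^2)},$$

and $\|\mathbf 1_s-\mathbf 1_v\|^2=2$. ∎

Take $r=C\epsilon^{-2}\log(2/(\epsilon\delta))$ with $C$ large. Fix $v$ at distance $k>r$ from $s$. Write $R=R_\rho(s,v)$ and $\nu(k)=e^{\alpha k}$, so that $\alpha\le\log(\Delta+1)$. We claim that $c_1\mathcal E(v)\ge2\alpha k$, which means

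$$\text{(i)}\quad c_1\epsilon^2k\ge2\alpha R,\qquad\qquad\text{(ii)}\quad c_1\max\{1,R^{-1/2}\}\ge2\alpha.$$

By submultiplicativity, $\nu(k)\le\nu(j)^{\lceil k/j\rceil}$. Thus $\nu(j)\ge e^{\alpha j/2}$ for $1\le j\le k$.

If $\alpha\le c_1\epsilon^2/2$, then (i) follows from $R\le k$. Otherwise Lemma 3 applies with some $j_0\le C\alpha^{-1}\log(2/\epsilon)\le k$. It gives $\alpha R\le C\log(2/\epsilon)$, and (i) follows from the choice of $r$.

If $\alpha\le c_1/2$, then (ii) is immediate. Otherwise Lemma 3 applies with every $j_0\le k$ above a constant depending only on $\Delta$. Choose $j_0$ and then $\rho$, both depending only on $\Delta$, so that $R^{1/2}\le c_1/(2\log(\Delta+1))$. This gives (ii).

By the claim and $\mathcal E(v)\ge\epsilon^2k$, the nodes at distance $k$ contribute at most $e^{-c_1\epsilon^2k/2}$ to the sum in (2). Summing over $k>r$ proves (b). ∎

### C. Proof of Proposition 1

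(a) Let $Q$ be the law of the answers when the root answers uniformly and every other node answers as if told by the node above it. The law $P_s$ for a leaf source $s$ differs from $Q$ only at the ancestors of $s$.

Under $P_s$, the log-likelihood ratio $\log(dP_s/dQ)$ consists of one bounded term and $h-1$ independent, identically distributed bounded terms of mean $J$. Put $\zeta=(\log(d-1)-J)/3$. The law of large numbers and a change of measure give, on averaging over the leaves,

$$\mathbb P[d(\hat v,s)\le r]\le o(1)+e^{(J+\zeta)h}\,d^{r+1}(d-1)^{-h}.$$

This tends to zero for $r=\zeta h/\log d$.

(b) Compare two sources at distance $2r+1$, and couple their delays by rotation. Label each node as the source, as told from the left, or as told from the right. Each label occupies an arc, so the two labelings differ at no more than $3(2r+1)$ nodes.

Each such node contributes at most $6\epsilon^2$ to the Kullback–Leibler divergence. By convexity, the two laws of the answers have divergence $D\le18\epsilon^2(2r+1)$. No output is within distance $r$ of both sources. The Bretagnolle–Huber inequality says that the two errors of any test sum to at least $e^{-D}/2$. Hence $2\delta\ge e^{-D}/2$. ∎

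### D. Proofs of Theorems 3 and 4

**Theorem 3.** Let $k=r+1$. There is an absolute constant $h_0>0$ such that, for every large even $N$, some cubic graph $H$ on $N$ nodes has edge expansion at least $h_0$ [16]. Take $N$ divisible by $2^k$, and split the nodes of $H$ into $g=N/2^k$ groups of size $2^k$.

On each group build two complete binary trees of depth $k$, both with that group as their leaves. Call the two trees together a *gadget*. The resulting graph $G$ has degrees at most $5$ and $n<3N$ nodes.

To check expansion, let $S\subseteq V$. In each tree, count the two children of each internal node in $S$. This shows that the number of such nodes is at most the number of leaves in $S$ plus the number of tree edges in $\partial S$. Summing over trees gives

$$|S|\le3|S\cap V(H)|+|\partial S|.$$

Apply this to whichever of $S$ and $V\setminus S$ contains at most half of $H$. It follows that $G$ has edge expansion $h\ge(1+3/h_0)^{-1}$. Cheeger's inequality $\lambda_2(L)\ge h^2/(2\Delta)$ [17] supplies $\gamma_0$.

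Let the source be a uniformly random root of one of the $2g$ trees. Condition on the queried set and on which nodes are truthful, both of which are independent of the source. With probability at least $1-\epsilon K/g$, the gadget of the source contains no queried truthful node.

In that case, all answers heard inside the gadget are uniform. Exchanging its two trees is an automorphism that fixes every node outside the gadget and every neighbor of such a node. The answers therefore have the same law for the two roots.

These roots are at distance $2k>2r$, so the error probability is at least $(1-\epsilon K/g)/2$. Accuracy thus requires $K\ge g/(2\epsilon)\ge n2^{-r}/(12\epsilon)$. ∎

**Theorem 4.** Select each infected node independently with probability $\alpha=\delta K/(2n)$. By Markov's inequality, more than $K$ nodes are selected with probability at most $\delta/2$. In that case return any node.

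Otherwise query the selected nodes, and assign a uniformly random answer to every other infected node. Without the cap on the budget, the completed answers follow our model with truthfulness $\alpha\epsilon$. Apply Theorem 2(a) with error probability $\delta/2$. ∎

### E. Proof of Theorem 5

Take $s$ uniform, and assume without loss of generality that no node is asked twice. Given $s$ and the delays, the answers are independent. The divergence of each from a uniform answer is at most its chi-square divergence, which is at most $\epsilon^2(\Delta-1)$.

By the chain rule, the mutual information between $s$ and the transcript is at most $K\Delta\epsilon^2$. A ball of radius $r$ has at most $\Delta^{r+1}$ nodes, so Fano's inequality gives

$$(1-\delta)\log(n/\Delta^{r+1})-\log2\le K\Delta\epsilon^2.\qquad∎$$

### F. Proof of Theorem 6

Put $m=\log(8n)/(\epsilon\delta)$. We will use the inequalities

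$$\log m\ge1,\qquad\max\{1/\epsilon,\log n\}\le m,\qquad e^{-m}\le\frac{\delta}{8n},\qquad m^{-3}\le\frac\delta8.$$

**Step 1: parameters and accuracy.** Let $\rho_0$ be given by Theorem 2(a). Choose $\rho=\lceil C\log m\rceil\ge\log m$ so that

$$\gamma^{-1}e^{-\gamma\rho/\Delta}\le(10^3m^2)^{-2}.$$

The left side bounds the energy of $L^+P^\rho\mathbf 1_x$. By (5) and Lemma 1, with probability at least $1-\delta/8$ we have $|\xi_\rho(x)|\le1/2$ for all $x$.

We now define the estimates. Since $b$ has sum zero,

$$|P^kb(x)|\le e^{-\gamma k/(2\Delta)}\cdot2\Delta\sqrt n/\epsilon.$$

Keeping the first $H=\lceil Cm\rceil$ terms of (1) therefore causes an error of at most $1/4$. One walk from $x$ gives an unbiased estimate of the truncated sum, bounded in absolute value by $H/\epsilon$. Computing the charge at a node requires querying only that node and its neighbors.

Let $\hat\Phi_\rho(x)$ be the average over $\lceil CH^2m^3\rceil$ walks, and define $\hat\Phi_{\rho_0}(x)$ in the same way. For the analysis, draw the walks from every node in advance. Each estimate costs at most $m^C$ queries. By Hoeffding's inequality, with probability at least $1-\delta/8$ all $2n$ estimates are within $1/2$ of their targets. On these two events,

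$$\big|\hat\Phi_\rho(x)-(P^\rho T)(x)+\bar T\big|\le1\quad\text{for all }x.\tag{8}$$

The diameter of $G$ is at most $Cm$, because $P^k(x,y)\ge1/n-e^{-\gamma k/(2\Delta)}$. By Lemma 2(a) and (b), there is an integer $M_0\in[m,Cm]$ such that, with probability at least $1-e^{-m}$,

$$t_v\le M_0-1\ \text{ for all }v,\quad\text{and every infection path has at most }M_0/\eta\text{ edges}.\tag{9}$$

For a constant $\Lambda$ chosen in Step 2, set

$$\beta=2(\Lambda+1)\rho,\qquad\ell=\lceil e^2\Delta^{53}(\beta+3)\rceil,\qquad M=2M_0\Delta^{4\ell+1}.$$

Each round adds at most $\Delta^{3\ell+1}$ nodes to $Y$. The total number of queries is therefore always at most

$$K=\Delta^{9\ell}m^{C_2},\tag{10}$$

where $C_2$ does not depend on $\Lambda$. Once $\Lambda$ is fixed, $\ell\le C\log m$, and so $K\le m^C$. Exploring balls outward and following walks are local operations.

**Step 2: the search avoids slow regions.** Call $z$ *slow* if $B(z,3\ell)$ contains a simple path on $\ell$ nodes, each of which has $D_\rho>\beta$. There are at most $\Delta^{4\ell}$ candidate paths, so Lemma 2(c) gives

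$$\mathbb P[z\text{ is slow}]\le\Delta^{4\ell}e^{-\Lambda\ell}.\tag{11}$$

Let $F_z$ be the set of edges with both ends in $B(z,4\ell)$. Slowness of $z$ depends only on the delays in $F_z$, and it is increasing in them.

Slow nodes may exist, and the search chooses its nodes using the delays. We must show that it is not drawn to them.

Let $\omega$ collect all the other randomness: the truthfulness coins, the random neighbors, the answer of the source, the walks, and a uniform ordering of $V$. Take $x_0$ to be the first infected node in this ordering. With a fixed rule for ties, the run is a function of $(w,\omega)$, and $\omega$ is independent of $w$.

Let $S$ be the union of the node sets of the infection paths of all infected nodes queried during the run. Let $\mathcal T_z$ be the event that $S$ meets $B(z,4\ell)$. If $z$ ever joins $X$, then $\mathcal T_z$ occurs.

*We claim that $\mathcal T_z$ is decreasing in the delays on $F_z$.* Suppose that $\mathcal T_z$ fails, and increase some of those delays.

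- Healthy nodes stay healthy, because $\tau$ is deterministic and infection times can only increase.
- The infection path of each infected queried node avoids $F_z$. Its weight is unchanged, and no competing path becomes lighter. The node therefore stays infected, with the same path and the same answer.

Thus $x_0$ is unchanged. By induction, so is every query and every reply. The set $S$ is unchanged, and $\mathcal T_z$ still fails. This proves the claim.

Harris's inequality [18] states that an increasing event and a decreasing event of independent random variables are negatively correlated. Apply it conditionally on $\omega$ and on the delays outside $F_z$. Averaging gives

$$\mathbb P[z\text{ is slow and }\mathcal T_z\text{ occurs}]\le\mathbb P[z\text{ is slow}]\ \mathbb P[\mathcal T_z].$$

By (9) and (10),

$$\sum_z\mathbb P[\mathcal T_z]\le\Delta^{4\ell+1}\,\mathbb E|S|\le\Delta^{4\ell+1}K(M_0/\eta+2)\le\Delta^{14\ell}m^{C_3},$$

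where $C_3$ does not depend on $\Lambda$. Now fix $\Lambda=18\log\Delta+C_3+3$. Since $\ell\ge\log m$, (11) gives

$$\mathbb P[\text{some slow node joins }X]\le\Delta^{18\ell}m^{C_3}e^{-\Lambda\ell}\le m^{-3}\le\delta/8.$$

**Step 3: flat regions are small.** Call $x$ *flat* if some simple path with $\ell$ edges, starting in $B(x,\rho)$, weighs at most $\beta+3$. This depends only on the edges inside $B(x,2\ell)$. By Lemma 2(a),

$$\mathbb P[x\text{ is flat}]\le\Delta^{3\ell}\big(e(\beta+3)/\ell\big)^\ell\le e^{-\ell}\Delta^{-50\ell}.$$

Call a set *$j$-connected* if it becomes connected when its nodes at distance at most $j$ are joined. We claim that, with probability at least $1-\delta/8$,

$$\text{every }3\ell\text{-connected set of }M\text{ nodes has more than }M_0\text{ non-flat nodes.}\tag{12}$$

Suppose some set violates (12). Take a maximal subset of it with pairwise distances greater than $4\ell$. This subset is $11\ell$-connected and has at least $M/\Delta^{4\ell+1}=2M_0$ nodes. It contains an $11\ell$-connected set of exactly $2M_0$ nodes, of which at least $M_0$ are flat. For any fixed set with this separation, the flatness events are independent.

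An $11\ell$-connected set can be encoded by a walk around a spanning tree. So there are at most $n(\Delta^{11\ell+1})^{4M_0}\le n\Delta^{48\ell M_0}$ such sets of size $2M_0$. There are at most $4^{M_0}\le\Delta^{2\ell M_0}$ choices of $M_0$ flat nodes in each. The union bound is $ne^{-\ell M_0}\le\delta/8$, which proves the claim.

**Step 4: the search reaches the source.** Assume (8), (9) and (12), and assume that no slow node joins $X$. Suppose, for a contradiction, that $s$ never joins $Y$.

After each round, let $a$ be the least infection time among the nodes within distance $2\ell$ of $X$. This quantity never increases, and $0\le a\le\min\{\tau,M_0-1\}$.

Let $y^*$ attain $a$, with $y^*\in B(z,2\ell)$ and $z\in X$. Since $s\notin Y$, the node $y^*$ has at least $\ell$ ancestors in the infection tree. Its first $\ell$ ancestors are infected and lie in $B(z,3\ell)$, so they belong to $Y$. Their infection times are below $a$, so none belongs to $X$. In particular, the search does not stop early.

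Because $z$ is not slow, one of these ancestors $u$ has $D_\rho(u)\le\beta$. By (6), $(P^\rho T)(u)\le a+\beta$. By (8), the node $x$ chosen in the next round satisfies

$$(P^\rho T)(x)\le a+\beta+2.$$

Let $y$ be the earliest node of $B(x,\rho)$. It is infected because $x$ is. Hence (6) gives $t_y\le a+\beta+2$.

The node $y$ also has at least $\ell$ ancestors, since otherwise $s$ would join $Y$ in this round. If $x$ is not flat, the $\ell$-th ancestor of $y$ has infection time below $t_y-(\beta+3)\le a-1$. This ancestor lies in $B(x,2\ell)$.

So every round after the first that chooses a non-flat node lowers $a$ by at least one. After $M$ rounds, $X$ is a $3\ell$-connected set of $M$ nodes with at most $M_0$ non-flat nodes. This contradicts (12). Therefore $s\in Y$ at the end of the search.

**Step 5: the output.** Since $s\in Y$ and the estimates are accurate to $1/2$, the output is an infected node with

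$$\Phi_{\rho_0}(\hat v)\le\Phi_{\rho_0}(s)+1.$$

By Theorems 1 and 2(a), with probability at least $1-\delta/8$ every such node lies within distance $C\log(2/(\epsilon\delta))$ of $s$. We have excluded six events, each of probability at most $\delta/8$. The theorem follows. ∎

## V. Conclusion

Consistent liars can hide a source on a finite tree. Under SI diffusion with uniformly random lies, they cannot hide it on a bounded-degree expander or vertex-transitive graph, however small the positive fraction of truthful answers. On expanders, a local adaptive search needs only polylogarithmically many respondents, while non-adaptive querying may need a constant fraction of the population.

The optimal power of $\log n$ in the adaptive budget remains open. Our proofs also do not cover coordinated lies or non-exponential delays, because the Poisson equation of Lemma 1 relies on unbiased lies and memoryless transmission.
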